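\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{openproblem}{Open Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\mathrm e}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\AM}{\mathrm{AM}}
\newcommand{\GM}{\mathrm{GM}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\nuc}[1]{\lVert #1\rVert_*}
\newcommand{\op}[1]{\lVert #1\rVert}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}

\title{\bfseries Learning with Errors Enforces the Nuclear-Norm Floor for\\
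High-Rate Quantization of Tall Smoothed Matrix Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If rounding errors are independent uniform noise, no change of inner basis brings the squared error of a quantized product $C=AB$ below $2c\nuc C^2/K$. Here $K$ is the inner dimension and $c$ is the noise constant of a $b$-bit grid. That model does not cover a basis or rounding rule optimized on the data. We prove that, for tall factors at high rate, the floor holds against polynomial-time optimization of the basis, assuming learning with errors (LWE) with quasipolynomial modulus.

The factors are arbitrary bounded $m\times K$ and $K\times n$ matrices plus inverse-polynomial Gaussian noise, with $K\log K\ll m,n\le K^{O(1)}$ and $C_1\log K\le b\le(\log K)^{O(1)}$. The integer factors must have singular values within a polynomial factor of $2^b$. They use one step each or, for spread factors, low-precision per-vector steps. Let $\AM$ and $\GM$ be the arithmetic and geometric means of the $K$ singular values of $C$. In units of $2cK$, the asymptotic floor is $\AM^2$ for round-to-nearest when $\op C=O(\AM)$. It is $\frac6{\pi\e}\AM\cdot\GM$ for arbitrary correlated rounding and $\frac6{\pi\e}\GM^2$ for learned lattices. Under a mean-square range constraint, efficient algorithms attain the first bound and come within a factor $\pi\e/6$ of the others.

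The barrier is computational: exhaustive search gains $bK/(6(m+n))-O(\log K)$ bits over the floor. It also depends on shape: for square smoothed factors, a polynomial-time algorithm gains $b/3-O(\log K)$ bits.
\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times K}$ and $B\in\R^{K\times n}$. Replacing these factors by $AT$ and $T^{-1}B$ leaves $C=AB$ unchanged but alters the error made by rounding them. Sao, Miniskar, Valero-Lara, Teranishi and Seal \cite{floor} call $T$ an inner \emph{gauge} and ask how small a gauge can make that error. For two signed $b$-bit grids with independent subtractive dither, they prove
\begin{equation}\label{eq:floor}
 \mathbb E\fro{\wh C-C}^2\ge\frac{2c}{K}\nuc C^2,
 \qquad c=\frac1{12q^2},\quad q=2^{b-1}-1 .
\end{equation}

In that theorem the noise is drawn after the gauge has been chosen. A deterministic quantizer works in the opposite order. Its optimizer has $K^2$ real parameters, sees every rounding error, and can search for a gauge that makes those errors small. It may also clip entries or correlate its rounding decisions. Open Problem 4 of \cite{floor} asks which invariant governs such schemes, and whether the nuclear norm has a place in a sharp converse.

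The answer depends on running time. For tall factors and large $b$, gauges far below \eqref{eq:floor} exist. Under the LWE assumption of lattice cryptography, no polynomial-time algorithm finds one. The lower bound retains the constant $1/12$ of the noise model. Write
\[
 \AM(C)=\frac1K\sum_{j\le K}\sigma_j(C)=\frac{\nuc C}{K},\qquad
 \GM(C)=\prod_{j\le K}\sigma_j(C)^{1/K},
\]
so that the right side of \eqref{eq:floor} is $2cK\cdot\AM^2$. Table~\ref{tab:main} gives the result for three classes of quantizers. Each enlargement of the class replaces one arithmetic mean by a geometric mean.

\begin{table}[h]
\centering\small
\caption{Asymptotic squared error in units of $2cK$, for the smoothed instances and admissible outputs of Section~\ref{sec:model}. The lower bounds assume LWE, $\min(m,n)\gg K\log K$, and either common steps or spread factors. The first also assumes $\op C=O(\AM)$.}
\label{tab:main}
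\begin{tabular}{@{}lll@{}}
\toprule
Quantizer & Polynomial-time lower bound & Attained in polynomial time\\
\midrule
Round-to-nearest after a learned gauge & $\AM^2$ & $\AM^2$\\
Correlated rounding, including clipping & $\frac6{\pi\e}\,\AM\cdot\GM$ & $\AM\cdot\GM$\\
Learned lattices & $\frac6{\pi\e}\,\GM^2$ & $\GM^2$\\
\bottomrule
\end{tabular}
\end{table}

A nearly integral matrix shows the mechanism. Suppose $A=A'+\tau G$, where $A'$ has small integer entries, $G$ is Gaussian, and $\tau$ is polynomially larger than $1/q$. In grid units $T$ has size about $q$, and the rounding errors are given by $AT$ modulo one. The term $A'T\bmod1$ responds appreciably only to the first $O(\log K)$ fractional digits of each entry of $T$. The term $\tau GT$ responds only to the leading $O(\log K)$ digits. The digits in between have a negligible effect. The optimizer therefore has only $K^{O(K^2)}$ distinct choices, and $\tau G$ acts as dither for each of them. A union bound shows that it can substantially improve only $O(K\log K)$ rows.

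A typical matrix is not nearly integral, and for it the middle digits do help. LWE supplies matrices that look typical to every efficient algorithm but respond almost as little to those digits. An algorithm that beat the floor would tell the two kinds apart.

The paper has four results, all for smoothed factors and $C_1\log K\le b\le(\log K)^{O(1)}$.
\begin{enumerate}
\item We prove the three lower bounds in Table~\ref{tab:main} (Theorem~\ref{thm:main}).
\item We match them under a mean-square range constraint, exactly for round-to-nearest and within $\pi\e/6\approx1.42$ otherwise (Theorem~\ref{thm:match}).
\item We show unconditionally that some gauge gains $bK/(6(m+n))-O(\log K)$ bits over the floor. A hardness assumption is therefore necessary (Theorem~\ref{thm:search}).
\item We separate square from rectangular products. Under LWE and with common steps, efficient algorithms gain only $O(\log K)$ bits once $\max(m,n)\ge K+K^{\Omega(1)}$. For $m=n=K$, one gains $b/3-O(\log K)$ bits (Theorems~\ref{thm:rect} and~\ref{thm:square}).
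\end{enumerate}
These statements are asymptotic in $K$. They make no claim about fixed widths such as four or eight bits.

Sections~\ref{sec:background} and~\ref{sec:model} give the background and the model. Section~\ref{sec:twin} builds the pseudorandom matrices, and Section~\ref{sec:floor} derives the floors. Sections~\ref{sec:match}--\ref{sec:shape} prove the other three results.

\section{Background and related work}\label{sec:background}

\subsection{Noise models and quantization methods}

The uniform-noise model goes back to Bennett \cite{bennett} and is exact under subtractive dither \cite{dither}. The proof of \eqref{eq:floor} combines a range--energy inequality with $\nuc{XY^\top}\le\fro X\fro Y$. We reuse both steps, as well as the balancing gauge of \cite{floor}. Methods such as SpinQuant \cite{spin} learn the transform from the data, which is the situation studied here.

Ordentlich and Polyanskiy \cite{op1} determine the distortion of a product of separately encoded Gaussian factors. Our algorithms see both factors. For weight-only quantization, the passage from an arithmetic to a geometric mean and the gap $\pi\e/6$ appear in \cite{op2,watersic}. The constant $1/(2\pi\e)$ is the classical sphere bound \cite{zador}. Theorem~\ref{thm:match} assembles known tools, and its purpose is to show that the converse is sharp.

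Gribonval, Mary and Riccietti \cite{gmr} exploit scaling invariance to improve on rounding to nearest for rank-one products. Sao et al.\ \cite{rounding} prove that exactly optimal correlated rounding on fixed grids is NP-hard in the worst case. That does not bound the error attainable on typical inputs. We know of no earlier derivation of the uniform-noise constant for optimized transforms from a hardness assumption.

\subsection{Lattice-based hardness}

LWE was introduced by Regev \cite{regev}. Replacing a uniform matrix by a noisy low-rank one modulo $Q$ is the \emph{lossy matrix} technique of \cite{gkpv,akpw}. Reductions from lattice problems to problems with Gaussian inputs appear in \cite{brst,gvv}, and our lifting of residues to Gaussians follows \cite{gvv}.

The closest hardness result is that of Vafa and Vaikuntanathan \cite{vv} for symmetric perceptrons and number partitioning. Theorem~\ref{thm:rect} is in the same spirit: it turns a good solution into a short lattice vector, at a polynomial loss. Theorem~\ref{thm:main} avoids that loss by passing to a pseudorandom instance on which no good solution exists.

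\subsection{Standard tools}

We write $|\cdot|$ for the Euclidean norm, $\op\cdot$ for the operator norm, and $G$ for a standard Gaussian matrix.
\begin{itemize}
\item[(F1)] For a fixed $t\times t$ matrix $M_0$, $\ \mathbb P\{\op{(M_0+\rho G)^{-1}}\ge x\}\le2.35\sqrt t/(x\rho)$ \cite{sst}.
\item[(F2)] For origin-symmetric convex sets $\cE,\cK$ and any vector $v$, $\ \vol(\cE\cap(v+\cK))\le\vol(\cE\cap\cK)$ \cite{anderson}.
\item[(F3)] Let $u$ be uniform on $[-\frac12,\frac12]^K$ and $0<\omega<1$. The Hanson--Wright inequality \cite{rv} gives an absolute $c_0>0$ with
\[
 \mathbb P\{|uH|^2\le(1-\omega)\fro H^2/12\}\le2\exp(-c_0\omega^2\fro H^2/\op H^2).
\]
\item[(F4)] Give $\R^t$ any Euclidean norm. If every nonzero integer vector has dual norm at least one, then every point lies within distance $t$ of $\Z^t$ \cite{banaszczyk}.
\item[(F5)] A Gaussian vector in $\R^t$, $t\le K$, with covariance at least $K^2I$ has density $1+O(\e^{-K^2})$ modulo $\Z^t$. This follows from Poisson summation.
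\end{itemize}

\section{Instances, quantizers, and the hardness assumption}\label{sec:model}

Fix a constant $a\ge2$ and let $K\to\infty$. Throughout,
\[
 K\le m,n\le K^a,\qquad C_1\log K\le b\le(\log K)^a,
\]
where $C_1=C_1(a)$ is sufficiently large and is chosen last. The symbol $\poly$ denotes a factor $K^{O(1)}$ whose exponent does not depend on $b$ or $C_1$. A matrix is \emph{moderate} if its $K$ singular values lie in $[1/\poly,\poly]$.

\subsection{Smoothed factors}

The input is
\[
 A=A_0+\rho G_A,\qquad B=B_0+\rho G_B,\qquad K^{-a}\le\rho\le1,
\]
where $A_0,B_0$ are arbitrary matrices with entries in $[-1,1]$ and $G_A,G_B$ are independent. The perturbation is part of the input, and the algorithm sees it. For symmetry put $X=A$ and $Y=B^\top$, so that $C=XY^\top$. The rows of $X$ are $x_i$.

Call the input \emph{regular} if $X$ and $Y$ have entries bounded by $K$ and singular values in $[K^{-a-1},K^{a+2}]$. Then $X$, $Y$ and $C$ are moderate. Gaussian tails and (F1), applied to $K$ rows of each factor, show that the input is regular with probability $1-o(1)$.

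The instances are \emph{spread} if for every $\omega>0$ there is an $\varepsilon>0$ with the following property. With probability $1-o(1)$, no vector in $\col(X)$ or $\col(Y)$ has more than a fraction $\omega$ of its squared norm on a fraction $\varepsilon$ of its coordinates. Standard Gaussian factors are spread when $\min(m,n)/K\to\infty$, by a union bound on the norms of their row submatrices.

\subsection{Three classes of quantizers}

A quantized factor has the form $\wh X=\operatorname{diag}(\Delta_1,\dots,\Delta_m)Z$, where $Z\in\Z^{m\times K}$ has rows $z_i$. It is \emph{admissible} if:
\begin{itemize}
\item[(A1)] $|z_i|^2\le Kq^2$ for every $i$;
\item[(A2)] $\Delta_i=\Delta/p_i$ for a real $\Delta>0$ and integers $1\le p_i\le K^a$;
\item[(A3)] $\sigma_K(Z)\ge qK^{-a}$.
\end{itemize}
Condition (A1) is the mean-square relaxation of the $b$-bit constraint $|Z_{ij}|\le q$. Condition (A2) allows per-vector scales with $O(\log K)$ bits. The steps are \emph{common} if all $p_i=1$. Condition (A3) excludes integer factors that are superpolynomially ill-conditioned or use a superpolynomially small part of their range.

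An admissible output is $\wh C=\wh XM\wh Y^\top$ with $\wh X$ and $\wh Y$ admissible. We distinguish three nested classes.
\begin{itemize}
\item \emph{Learned lattices:} $M$ is any real $K\times K$ matrix. This allows each factor to be quantized to its own lattice in $\R^K$.
\item \emph{Correlated rounding:} $M=I$, and the integers are chosen in any way.
\item \emph{Round-to-nearest:} $M=I$, and the algorithm returns a gauge $T_0$ such that $z_i$ is a nearest integer vector to $x_iT_0/\Delta_i$. The same holds for $\wh Y$ with $YT_0^{-\top}$.
\end{itemize}
Data-dependent outer rotations are excluded, as in the inner-only setting of \cite{floor}.

Let $P_X$ be the orthogonal projection onto $\col(X)$, and let $P_X^\perp=I-P_X$.

\begin{lemma}[Column spaces]\label{lem:col}
Suppose $C$ has rank $K$ and $\fro{\wh C-C}\le\delta\sigma_K(C)$ with $\delta\le\frac12$. Then $\wh C$ has rank $K$, and $|P_X^\perp v|\le2\delta|v|$ for all $v\in\col(\wh X)$.
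\end{lemma}

\begin{proof}
We have $\sigma_K(\wh C)\ge\sigma_K(C)/2$, so $\col(\wh X)=\col(\wh C)$. Write $v=\wh Cw$ with $|w|\le2|v|/\sigma_K(C)$. Then $P_X^\perp v=P_X^\perp(\wh C-C)w$.
\end{proof}

\subsection{Learning with errors}

\begin{assumption}[LWE]\label{ass:lwe}
Let $t\le k^{O(1)}$, and let $Q$ be a power of two with $\log Q\le(\log k)^{O(1)}$. Let $R\in\Z_Q^{t\times k}$ be uniform. Let $s\in\Z^k$ and $f\in\Z^t$ have independent $N(0,k^2)$ entries rounded to integers. No circuit family of size $k^{O(1)}$ distinguishes $(R,Rs+f\bmod Q)$ from a uniform pair with inverse-polynomial advantage.
\end{assumption}

This is the usual decision problem in the normal form of \cite{acps}. It follows from the worst-case quantum hardness of approximating lattice problems within $k^{O(1)}Q$ \cite{regev,prs}. We use it only with
\[
 k=\lfloor K^{1/a}\rfloor,\qquad Q=4^b\ge q^2 .
\]
When $b=O(\log K)$, the modulus is polynomial.

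Algorithms may be randomized and may know $A_0$ and $B_0$. Real numbers are read and sampled to polynomially many bits. Each inequality tested by a reduction can be relaxed by a relative $2^{-K}$ without affecting the proofs, so we suppress this truncation.

\section{A pseudorandom factor on which few rows can be fitted}\label{sec:twin}

We first convert residues into Gaussians. Fix a mean matrix $M_0$ of polynomial size, a scale $\varsigma>0$, and an integer $P\ge K/\varsigma$. The \emph{lift} of a matrix $V$ over $\R/\Z$ is a sample from the law of $M_0+\varsigma G$ conditioned on
\[
 P(M_0+\varsigma G)\equiv V\pmod1 .
\]
Its entries are independent one-dimensional discrete Gaussians, so it can be sampled efficiently. If $V$ is uniform, (F5) shows that the lift is within $o(1)$ of $M_0+\varsigma G$ in total variation. For every $V$, all its entries lie within $K\varsigma$ of those of $M_0$ with probability $1-o(1)$.

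\begin{lemma}[Lossy twin]\label{lem:twin}
Fix constants $d,d'>0$ and put $\tau=K^{d+1}/q$. There is a random matrix $X^\flat=X'+\tau G$, with $G$ independent of $X'$, such that:
\begin{enumerate}
\item Under Assumption~\ref{ass:lwe}, polynomial-size circuits distinguish $X^\flat$ from $X$ with advantage $o(1)$.
\item With probability $1-o(1)$, the entries of $X'$ are bounded by $2K$, and $\{T:\op T\le qK^d\}$ splits into $\exp(O(K^2\log K))$ classes. Within a class, each entry of $X'T\bmod1$ varies by at most $K^{-d'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\varsigma=(\rho^2-\tau^2)^{1/2}\ge\rho/2$, $P=\lceil2K/\rho\rceil$ and $M_0=A_0$. Let $X'$ be the lift of
\[
 V=(RS+F+J)/Q\bmod1 .
\]
Here $R\in\Z_Q^{m\times k}$ is uniform, the $K$ columns of $S$ and $F$ are independent LWE secrets and errors, and $J$ has independent uniform entries in $[0,1)$. Replacing the columns of $RS+F$ by uniform columns one at a time shows that $V$ is indistinguishable from a uniform matrix. For uniform $V$, the matrix $X'+\tau G$ is within $o(1)$ of $X$ in total variation. This proves the first claim.

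With probability $1-o(1)$, the entries of $F$ are bounded by $K$ and those of $X'$ by $2K$. Write $T/P=T_{\rm int}+T_{\rm frac}$, with $T_{\rm int}$ integral and the entries of $T_{\rm frac}$ in $[0,1)$. Since $PX'\equiv V$,
\begin{equation}\label{eq:phase}
 X'T\equiv\frac{R\,(ST_{\rm int}\bmod Q)}{Q}+\frac{(F+J)T_{\rm int}}{Q}+PX'T_{\rm frac}\pmod1 .
\end{equation}
The first term takes at most $Q^{kK}\le2^{K^2}$ values. The entries of the second are at most $\poly\cdot q/Q\le K^{-d'}/4$. The third is determined to within $K^{-d'}/2$ by $O(\log K)$ digits of each entry of $T_{\rm frac}$. The first term and those digits define the classes.
\end{proof}

The number of classes does not grow with $b$. This limits the number of rows that any transform can fit.

A \emph{test} consists of the following data:
\begin{itemize}
\item a matrix $T$ with singular values in $[qK^{-d},qK^d]$, and a matrix $D$ with $\op D\le K^d$;
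\item an ellipsoid $\cE=\{e:|eL|\le1\}$, where $L$ has singular values in $[K^{-d},K^d]$;
\item a set $\cK$, equal to either $\R^K$ or $[-\frac12,\frac12]^K$.
\end{itemize}
Its \emph{volume} is $\vol(\cE\cap\cK)$. A row $x$ \emph{passes} if there are an integer $1\le p\le K^a$ and a vector $z\in\Z^K$ with
\[
 z-pxT\in\cE,\qquad z-px(T+D)\in\cK .
\]
The ellipsoid will express that the row has small error. The cube will express that it was rounded to nearest.

\begin{proposition}[Few fitted rows]\label{prop:rows}
Fix $d$ and $\eta>0$, and take $d'$ large in terms of $a$ and $d$. With probability $1-o(1)$, every test of volume at most $\e^{-\eta K}$ is passed by only $O(K\log K/\eta)$ rows of $X^\flat$.
\end{proposition}

\begin{proof}
Condition on an $X'$ that satisfies the second claim of Lemma~\ref{lem:twin}. Write the rows of $X^\flat$ as $x_i=x_i'+\tau g_i$, and put $\xi=K^{-d'}$. Group the tests of volume at most $\e^{-\eta K}$ so that, within a group, $\cK$ is fixed and the matrices
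\[
 X'T\bmod1,\qquad T/q,\qquad D,\qquad L
\]
vary by at most $\xi$ in each entry. There are $\exp(O(K^2\log K))$ groups. Choose a representative $(T^\circ,D^\circ,\cE^\circ,\cK)$ from each, without reference to $G$.

Say that row $i$ is \emph{marked} for a group if, for some integer $1\le p\le K^a$ and some $z^\circ\in\Z^K$,
\begin{equation}\label{eq:marked}
 z^\circ-px_iT^\circ\in(1+\tfrac1K)\cE^\circ\cap\bigl(px_i'D^\circ+(1+\tfrac1K)\cK\bigr).
\end{equation}
The set on the right does not depend on $G$. By (F2), its volume is at most $\e^{1-\eta K}$. The vector $px_iT^\circ$ is Gaussian with covariance at least $(\tau qK^{-d})^2I=K^2I$. By (F5), row $i$ is therefore marked with probability at most $2K^a\e^{1-\eta K}$. Rows are independent, so the probability of $r$ or more marked rows is at most
\[
 (2mK^a\e^{1-\eta K})^r\le\e^{-\eta Kr/2}.
\]
For $r$ a large multiple of $K\log K/\eta$, the sum of these probabilities over all groups is $o(1)$.

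It remains to show that passing rows are marked. With probability $1-o(1)$, all entries of $G$ are bounded by $K$. Suppose row $i$ passes a test with witnesses $p,z$, and put $e=z-px_iT$. Each entry of
\[
 px_i(T-T^\circ)=px_i'(T-T^\circ)+p\tau g_i(T-T^\circ)
\]
is within $K^a(1+K^{d+3})\xi$ of an integer. Hence some $e^\circ=z^\circ-px_iT^\circ$ is that close to $e$ in every entry. Since $|e|\le K^d$,
\[
 |e^\circ L^\circ|\le|eL|+|e|\op{L-L^\circ}+|e-e^\circ|\op{L^\circ}\le1+\tfrac1K
\]
when $d'$ is large. Also, each entry of $px_iD-px_i'D^\circ$ is at most $2K^{a+2}\xi+\poly/q$. Thus $e\in px_iD+\cK$ implies $e^\circ\in px_i'D^\circ+(1+\frac1K)\cK$. This gives \eqref{eq:marked}.
\end{proof}

\section{Three computational floors}\label{sec:floor}

When $m$ and $n$ are much larger than $K\log K$, the fitted rows are a vanishing fraction. The remaining rows carry the error predicted by volume.

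\begin{theorem}[Computational floors]\label{thm:main}
Suppose Assumption~\ref{ass:lwe} holds and $\min(m,n)/(K\log K)\to\infty$. Consider a polynomial-time algorithm with admissible outputs. Assume that it uses common steps or that the instances are spread. For every fixed $\theta>0$, with probability $1-o(1)$,
\[
 \fro{\wh C-C}^2\ge(1-\theta)\,2cK\times
 \begin{cases}
 \AM(C)^2&\text{for round-to-nearest},\\[2pt]
 \frac6{\pi\e}\,\AM(C)\,\GM(C)&\text{for correlated rounding},\\[2pt]
 \frac6{\pi\e}\,\GM(C)^2&\text{for learned lattices}.
 \end{cases}
\]
In the first case we also assume that $\op C\le\kappa\,\AM(C)$ with probability $1-o(1)$, for a constant $\kappa$.
\end{theorem}

\begin{proof}
Fix $\omega>0$, small in terms of $\theta$ and $\kappa$. Call an output \emph{accurate} if $\fro{\wh C-C}\le\sigma_K(C)/K$. On a regular input each floor is at most $\poly/q^2$, so an output that violates it is accurate. Call an output \emph{even} if
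\begin{equation}\label{eq:even}
 \sum_{i\in I}\Delta_i^2\ge(1-\omega)\frac{\fro{\wh X}^2}{Kq^2}
 \qquad\text{whenever }|I|\ge(1-\varepsilon)m,
\end{equation}
and likewise for $\wh Y$.

We can fix $\varepsilon>0$ so that, with probability $1-o(1)$, every accurate output under consideration is even. For common steps, (A1) gives \eqref{eq:even} with $\varepsilon=\omega$. For spread instances and small $\varepsilon$, Lemma~\ref{lem:col} shows that each column of $\wh X$ keeps a fraction $1-\omega$ of its squared norm on $I$. Summing (A1) over $I$ then gives \eqref{eq:even}.

\emph{Reduction to the twin.} Consider the circuit that runs the algorithm and checks the following:
\begin{itemize}
\item the input is regular and, for round-to-nearest, $\op C\le\kappa\,\AM(C)$;
\item the output is admissible, even, and in the stated class;
\item the output violates the claimed bound.
\end{itemize}
It accepts if all checks succeed. The checks are efficient; evenness is tested by sorting the steps. If the theorem fails, the circuit accepts $(X,Y)$ with probability bounded away from zero for infinitely many $K$.

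By Lemma~\ref{lem:twin}, it suffices to show that the circuit accepts a pair of independent twins with probability $o(1)$. From now on, let $X$ and $Y$ be regular matrices satisfying the conclusion of Proposition~\ref{prop:rows}. We prove the bound for \emph{every} accurate, even, admissible output.

\emph{Splitting the error.} Put
\[
 \wt X=P_X\wh X,\qquad\wt Y=P_Y\wh Y,\qquad W=M\wt Y^\top,\qquad\wt C=\wt XW=P_X\wh CP_Y .
\]
Since $\op{\wt C-C}\le\sigma_K(C)/K$, the singular values of $\wt C$ and $C$ agree up to factors $1\pm1/K$. The blocks $P_X^\perp(\wh C-C)P_Y$ and $P_X(\wh C-C)P_Y^\perp$ are orthogonal components of the error, so
\begin{equation}\label{eq:split}
 \fro{\wh C-C}^2\ge
 \underbrace{\fro{(\wh X-\wt X)W}^2}_{E_X}+
 \underbrace{\fro{\wt XM(\wh Y-\wt Y)^\top}^2}_{E_Y}.
\end{equation}
We bound $E_X$; the same argument applies to $E_Y$. Define $T$ by $\wt X=\Delta XT$, and put $H=(WW^\top)^{1/2}$. Then
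\[
 E_X=\sum_i\Delta_i^2|e_iH|^2,\qquad e_i=z_i-p_ix_iT .
\]
By (A1)--(A3), the matrix $\wh X/(q\Delta)$ is moderate. Lemma~\ref{lem:col} gives the same for $\wt X/(q\Delta)$, and hence for $T/q$. Since $W=\wt X^+\wt C$, the condition number of $H$ is at most $\poly$. The tests below therefore satisfy the required bounds for a constant $d=d(a)$.

\emph{Arbitrary rounding.} Take $D=0$, $\cK=\R^K$ and
\[
 \cE=\Bigl\{e:|eH|^2\le(1-\omega)\frac{K}{2\pi\e}\GM(W)^2\Bigr\}.
\]
The unit ball has volume at most $(2\pi\e/K)^{K/2}$, and $\det H=\GM(W)^K$. Thus $\vol(\cE)\le(1-\omega)^{K/2}$. By Proposition~\ref{prop:rows}, only $O(K\log K)\le\varepsilon m$ of the vectors $e_i$ lie in $\cE$. Apply \eqref{eq:even} to the other rows. Using $\fro{\wh X}\ge\fro{\wt X}$ and $1/(2\pi\e q^2)=6c/(\pi\e)$, we obtain
\begin{equation}\label{eq:side}
 E_X\ge(1-\omega)^2\,\frac{6c}{\pi\e}\,\fro{\wt X}^2\,\GM(W)^2 .
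\end{equation}

For learned lattices, use $\fro{\wt X}^2\ge K\,\GM(\wt X)^2$ and $\GM(\wt X)\GM(W)=\GM(\wt C)$. Adding the same bound for $E_Y$ proves the third case.

For correlated rounding, $W=\wt Y^\top$. Add \eqref{eq:side} to its counterpart for $E_Y$ and use
\[
 \fro{\wt X}^2\GM(\wt Y)^2+\fro{\wt Y}^2\GM(\wt X)^2
 \ge2\fro{\wt X}\fro{\wt Y}\,\GM(\wt C)\ge2\nuc{\wt C}\,\GM(\wt C).
\]
This proves the second case.

\emph{Round-to-nearest.} Take $\cK=[-\frac12,\frac12]^K$ and
\[
 D=T_0/\Delta-T=X^+(XT_0-\wh X)/\Delta .
\]
The entries of $(XT_0-\wh X)/\Delta$ are at most $\frac12$ in magnitude, so $\op D\le\poly$. Every row satisfies $z_i-p_ix_i(T+D)\in\cK$.

Obtain $\bar H$ from $H$ by capping its eigenvalues at the $\lceil\omega K\rceil$-th largest. Then $|e\bar H|\le|eH|$ and $\fro{\bar H}^2\ge\omega K\op{\bar H}^2$. Set
\[
 \cE=\{e:|e\bar H|^2\le(1-\omega)\fro{\bar H}^2/12\}.
\]
By (F3), this test has volume at most $2\exp(-c_0\omega^3K)$. Proposition~\ref{prop:rows} and \eqref{eq:even} give
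\[
 E_X\ge(1-\omega)^2\frac cK\fro{\wt X}^2\fro{\bar H}^2\ge(1-\omega)^2\frac cK\nuc{\wt X\bar H}^2 .
\]
The matrix $\wt XH$ has the same singular values as $\wt C$, and $\wt X(H-\bar H)$ has rank at most $\omega K$. Interlacing yields
\[
 \nuc{\wt X\bar H}\ge\nuc{\wt C}-\omega K\op{\wt C}\ge(1-\kappa\omega-o(1))\nuc C .
\]
Adding $E_Y$ proves the first case.
\end{proof}

The first bound is \eqref{eq:floor} with no dither and no independence hypothesis on the rounding errors. The second equals $\frac{12c}{\pi\e}\nuc C\,\GM(C)$. One factor of the nuclear norm thus survives every efficient admissible choice of clipping and correlated rounding.

\section{Polynomial-time achievability}\label{sec:match}

The matching schemes combine balancing \cite{floor}, the geometric mean decomposition \cite{gmd}, and nearest-plane rounding \cite{babai}. They satisfy the mean-square constraint (A1). We do not claim that they satisfy the peak constraint $|Z_{ij}|\le q$, which raises the separate flattening question studied in \cite{floor}.

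\begin{theorem}[Matching schemes]\label{thm:match}
For each of the three classes there is a polynomial-time algorithm and an event of probability $1-o(1)$ with the following properties. On that event the output is admissible, with a larger constant in place of $a$. Conditionally on it, the ratio of $\fro{\wh C-C}^2$ to
\[
 2cK\,\AM^2,\qquad2cK\,\AM\cdot\GM,\qquad2cK\,\GM^2,
\]
respectively, has expectation $1+o(1)$.
\end{theorem}

\begin{proof}
Round the inputs to multiples of a sufficiently small $\zeta=1/\poly$, obtaining $X^\circ$ and $Y^\circ$. The event is that these matrices are moderate. All transforms and steps will depend only on them.

Take a thin singular value decomposition $X^\circ Y^{\circ\top}=U\Sigma V^\top$. Put $\beta=\frac12$ for the first two classes and $\beta=0$ for the third. The geometric mean decomposition computes an orthogonal $O$ such that
\[
 \Gamma=O^\top\Sigma^{2-2\beta}O=LL^\top,
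\]
where $L$ is lower triangular with constant diagonal $\gamma=\GM(\Sigma)^{1-\beta}$. Define $T$, $S$ and $M$ by
\[
 X^\circ T=U\Sigma^\beta O,\qquad Y^\circ S=V\Sigma^\beta O,\qquad M=T^{-1}S^{-\top}=O^\top\Sigma^{1-2\beta}O .
\]
Then $C=(XT)M(YS)^\top$ exactly, and $M=I$ when $\beta=\frac12$.

Put $r_i=|x_i^\circ T|+\fro{X^\circ T}/(K\sqrt m)$. Choose steps of the form (A2) with $1\le\Delta_iq\sqrt K/r_i\le1+1/K$. Then
\[
 \sum_i\Delta_i^2=(1+o(1))\frac{\tr\Sigma^{2\beta}}{Kq^2}.
\]
Choose $z_i$ so that $e_i=z_i-x_iT/\Delta_i$ lies in a fixed fundamental domain of $\Z^K$. For round-to-nearest, use the centered unit cube. Otherwise use $\{e:eL\in[-\gamma/2,\gamma/2)^K\}$, which is reached by rounding from the last coordinate to the first. In both cases $|e_i|\le\poly$. The slack in $r_i$ gives (A1), and (A3) holds because $XT$ is moderate. Treat $Y$ in the same way.

Given $(X^\circ,Y^\circ)$, each $x_i$ is within $\poly\cdot\zeta$ in total variation of the uniform law on a cube of side $\zeta$. The image of that cube under $T/\Delta_i$ is a parallelepiped with all widths at least $q\zeta/\poly$. Whole unit cells cover all but a fraction $\poly/(q\zeta)$ of it. The error rows are therefore independent and uniform on their fundamental domains, up to total variation $\poly\cdot(\zeta+1/(q\zeta))$. The ratio in the theorem is at most $\poly$, with exponent independent of $\zeta$, so this discrepancy contributes $o(1)$.

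In the two linear error terms we may replace $X,Y$ by $X^\circ,Y^\circ$ at negligible cost. The bilinear term has norm at most $\poly/q^2$. The linear terms are then independent and centered. Each has expected squared norm $\sum_i\Delta_i^2\,\mathbb E\,e_i\Gamma e_i^\top$, with the steps of its own factor. The last expectation is $\tr\Gamma/12$ for the cube and $K\gamma^2/12$ for the other domain. Substituting $\beta$ gives the three values.
\end{proof}

\section{Exhaustive search undercuts the floor}\label{sec:search}

Theorem~\ref{thm:main} is false without the bound on running time. Gauges close to the identity already suffice, and for them the search is a linear Diophantine problem.

\begin{theorem}[Gauges below the floor]\label{thm:search}
With probability $1-o(1)$ there is a gauge $T$ with $\op{T-I}=o(1)$ for which round-to-nearest, with a common step, gives
\[
 \fro{\wh C-C}\le\poly\cdot q^{-1-K/(6(m+n))}\fro C .
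\]
The integer entries are bounded by $q$, and the output is admissible with a larger constant in place of $a$.
\end{theorem}

\begin{proof}
Put $N=m+n$, $h=q^{1/3}$ and $H=\frac13(h\rho/K)^{K/(2N)}$. Define a linear map from $K\times K$ matrices to $\R^{NK}$, and its adjoint, by
\[
 \Psi(D)=(XD,\,-YD^\top),\qquad\Psi^*(U,V)=X^\top U-V^\top Y .
\]
We claim that, with probability $1-o(1)$, no nonzero integer pair $(U,V)$ with entries bounded by $H$ has $\fro{\Psi^*(U,V)}\le1/h$. This is vacuous if $H<1$.

Let $r\ge1$ be the larger of the ranks of $U$ and $V$. A matrix of rank at most $r$ is determined by suitable $r$ rows and $r$ columns. The number of pairs is therefore at most
\[
 (mnK^2)^r(3H)^{r(N+2K)}\le(mnK^2)^r(h\rho/K)^{rK}.
\]
Suppose $U$ has rank $r$; the other case is symmetric. Choose $r$ independent columns $U_1$. They are integral, so $\det(U_1^\top U_1)\ge1$. Thus $X^\top U_1$ has density at most $(2\pi\rho^2)^{-rK/2}$, and it is independent of $Y$. The pair satisfies the inequality with probability at most $(h\rho)^{-rK}$. The claim follows from $\sum_{r\ge1}(mnK^{2-K})^r=o(1)$.

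Give $\R^{NK}$ the Euclidean norm whose square at $y$ is
\[
 \min_D\bigl\{H^2|y+\Psi(D)|^2+h^{-2}\fro D^2\bigr\}.
\]
The squared dual norm is $H^{-2}|w|^2+h^2\fro{\Psi^*w}^2$. By the claim, it is at least one on nonzero integer vectors. Take a regular input, put $\Delta=2K/q$, and apply (F4) to the point $(X,Y)/\Delta$. We obtain a $D$ with $\fro D\le NKh$ such that $(X,Y)/\Delta+\Psi(D)$ is within $NK/H$ of an integer point.

Set $T=I+\Delta D$. Expanding $T^{-1}$ gives
\[
 (XT,\,YT^{-\top})/\Delta=(X,Y)/\Delta+\Psi(D)+O(\poly\cdot h^2/q).
\]
Both $NK/H$ and the remainder are at most $\poly\cdot q^{-K/(6N)}$. This bounds the rounding errors in grid units, and the product bound follows because $X$, $Y$ and $C$ are moderate. The integer factors differ from $X/\Delta$ and $Y/\Delta$ by at most $\poly\cdot h$ in norm. Their entries are therefore bounded by $q$, and their least singular values are at least $q/\poly$.
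\end{proof}

For example, take standard Gaussian factors with $m=n=K\lceil\log^2K\rceil$ and $b=\lceil\log^4K\rceil$. Under LWE, every efficient admissible round-to-nearest scheme has squared error at least $1-o(1)$ times the nuclear-norm floor. The best gauge lies below that floor by a factor $K^{\Omega(\log K)}$.

\section{Rectangular and square products}\label{sec:shape}

The sharp constants use $\min(m,n)\gg K\log K$. The error exponent needs much less.

\begin{theorem}[A few extra rows fix the exponent]\label{thm:rect}
Suppose Assumption~\ref{ass:lwe} holds and $\max(m,n)\ge K+K^{1/a}$. There is a constant $C_2=C_2(a)$ such that every polynomial-time algorithm whose outputs $\wh XM\wh Y^\top$ have common steps and satisfy (A1) has
\[
 \fro{\wh C-C}\ge K^{-C_2}q^{-1}\fro C
\]
with probability $1-o(1)$. Condition (A3) is not required.
\end{theorem}

\begin{proof}
Assume $m\ge K+k$. Let $X_1$ be the first $K$ rows of $X$ and $X_2$ the next $k$ rows. By (F1), $X_1$ is moderate with probability $1-o(1)$. Given such an $X_1$, the matrix $\Theta=X_2X_1^{-1}$ has independent Gaussian rows with covariance at least $\varsigma^2I$, where $\varsigma=1/\poly$. Hence $\Theta=\Theta_0+\varsigma G$ with $\Theta_0$ independent of $G$.

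Let $(R,y)$ be an LWE challenge with $R\in\Z_Q^{K\times k}$. Put $P=\lceil K/\varsigma\rceil$, and generate $\Theta$ as the lift with
\[
 P\Theta\equiv(R^\top+J)/Q\pmod1,
\]
where $J$ has uniform entries in $[0,1)$. Generate the rest of the input normally. The resulting input has the correct law up to $o(1)$. Run the algorithm, and let $z$ be the first column of its integer factor $Z$. Write $z^{(1)}$ and $z^{(2)}$ for the blocks of $z$ corresponding to $X_1$ and $X_2$.

Suppose the input is regular and the output violates the bound. By Lemma~\ref{lem:col} and (A1), $z\ne0$ and $z=Xt+w$ with $|w|\le\delta=\poly\cdot K^{-C_2}$. Therefore $|\Theta z^{(1)}-z^{(2)}|\le\poly\cdot\delta$. Moreover $z^{(1)}\ne0$, since otherwise $|z|\le\poly\cdot\delta<1$. Now
\[
 R^\top z^{(1)}/Q\equiv P(\Theta z^{(1)}-z^{(2)})-Jz^{(1)}/Q\pmod1,
\]
and the right side has norm at most $\poly\cdot(\delta+1/q)$. If $y=Rs+f$, the entries of $s$ and $f$ are bounded by $K$ with probability $1-o(1)$. For large $C_2$, the number $\langle y,z^{(1)}\rangle/Q$ is then within $1/K$ of an integer.

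If $y$ is uniform, it is independent of $z^{(1)}$. For $z^{(1)}\ne0$, the same number is uniform on a subgroup of $\R/\Z$ with spacing at most $\sqrt Kq/Q$. It is within $1/K$ of an integer with probability $O(1/K)$. Testing this event together with $z^{(1)}\ne0$ would break LWE unless violations have probability $o(1)$.
\end{proof}

For $m=n=2K$, Theorems~\ref{thm:search} and~\ref{thm:rect} leave a gap of $b/24-O(\log K)$ bits between exhaustive and efficient search with common steps. Taking $b$ to be a large multiple of $\log K$ gives a polynomial gap in error from LWE with polynomial modulus.

For square factors there are no extra rows, and the conclusion fails. A triangular factorization reduces the search to a sequence of one-dimensional problems.

\begin{theorem}[Square products]\label{thm:square}
Let $m=n=K$. A randomized polynomial-time algorithm finds, with probability $1-o(1)$, a scalar $\alpha$ and integer $K\times K$ matrices $Z,Z'$ with entries bounded by $q$ such that
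\[
 \fro{\alpha ZZ'-C}\le\poly\cdot q^{-4/3}\fro C .
\]
\end{theorem}

\begin{proof}
Given $B$, each leading block $C_t$ of $C$ has independent Gaussian rows with covariance at least $\rho^2\sigma_K(B)^2I$. By (F1) and a union bound, all $\op{C_t^{-1}}$ are at most $\poly$ with probability $1-o(1)$. Write $C=LU$, with $L$ unit lower triangular and $U$ upper triangular. Up to trailing zeros, row $t$ of $L^{-1}$ is $(-C_{t,1:t-1}C_{t-1}^{-1},1)$, and column $t$ of $U^{-1}$ is the last column of $C_t^{-1}$. Also $U=L^{-1}C$ and $L=CU^{-1}$. Thus $L$, $U$ and their inverses have norms at most some $\Lambda=\poly$.

Put $h=\lfloor q^{1/3}\rfloor$ and $\ell=\lfloor q/(4\Lambda)\rfloor$. Draw $u$ uniformly from $[\ell,2\ell]$. Round $\ell L$ and $uU$ to integer matrices $\wh L$ and $\wh U$, and set $\vartheta_j=\wh U_{jj}/\ell$.

For an integer $1\le t\le h$, the number $t\vartheta_j$ is within $1/h$ of $tuU_{jj}/\ell$. The latter is uniform on an interval of length at least $t/\Lambda$, so
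\[
 \mathbb P\{\operatorname{dist}(t\vartheta_j,\Z)\le1/h\}\le\frac4h\Bigl(1+\frac{2\Lambda}t\Bigr).
\]
The sum over $j\le K$ and $t\le h/K^2$ is $o(1)$. Continued fractions give coprime integers $s_j,t_j$ with $1\le t_j\le h$ and $|t_j\vartheta_j-s_j|\le1/h$. With probability $1-o(1)$, every $t_j$ therefore exceeds $h/K^2$. Given a real $y$, solve $xs_j\equiv\operatorname{round}(t_jy)\pmod{t_j}$. This finds an integer $x$ with
\begin{equation}\label{eq:onedim}
 0\le x<h,\qquad\operatorname{dist}(x\vartheta_j-y,\Z)\le2K^2/h .
\end{equation}

Let $R=\ell uC-\wh L\wh U$, so that $\op R\le\poly\cdot q$. We choose integer matrices $E,F$ entry by entry, in lexicographic order. By triangularity,
\[
 (\wh LF+E\wh U)_{ij}=\ell(F_{ij}+E_{ij}\vartheta_j)+\sum_{t<i}\wh L_{it}F_{tj}+\sum_{t<j}E_{it}\wh U_{tj},
\]
and both sums are known when $(i,j)$ is reached. By \eqref{eq:onedim}, we can choose $0\le E_{ij}<h$ and $F_{ij}\in\Z$ so that this entry is within $2K^2\ell/h$ of $R_{ij}$.

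The residual $R'=\wh LF+E\wh U-R$ has norm at most $\poly\cdot q^{2/3}$. Since $\op{\wh L^{-1}}\le2\Lambda/\ell$,
\[
 \op F=\op{\wh L^{-1}(R+R'-E\wh U)}\le\poly\cdot h .
\]
The matrices $Z=\wh L+E$ and $Z'=\wh U+F$ thus have entries bounded by $q/2+\poly\cdot h\le q$. Finally, $ZZ'-\ell uC=R'+EF$ has norm at most $\poly\cdot q^{2/3}$. Take $\alpha=1/(\ell u)\le\poly/q^2$.
\end{proof}

\section{Open problems}

\begin{openproblem}[Fixed bit width]
The count in Lemma~\ref{lem:twin} spends $O(\log K)$ bits on each gauge parameter, so LWE gives no saving when $b$ is constant. Is there a computational gap for fixed $b$ and $m,n=\Theta(K)$? Can the condition $\min(m,n)\gg K\log K$ be weakened to $\min(m,n)\gg K$?
\end{openproblem}

\begin{openproblem}[Wider output classes]
Do the sharp floors hold without (A3), or with per-vector scales of unrestricted precision? The latter destroy the periodicity used in \eqref{eq:phase}.
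\end{openproblem}

\begin{openproblem}[The remaining constants]
For correlated rounding and learned lattices under (A1), where in $[6/(\pi\e),1]$ do the optimal constants lie? For square products, can polynomial time improve on the exponent $4/3$?
\end{openproblem}

\section{Conclusion}

For tall smoothed factors at high rate, the uniform-noise model can overstate the least achievable error by a superpolynomial factor. Under LWE and the hypotheses of Theorem~\ref{thm:main}, it nevertheless gives the exact leading error of the best efficient admissible round-to-nearest scheme. Correlated rounding replaces one factor of the nuclear norm by a geometric mean, and learned lattices replace the other. Beating these floors by any fixed factor would break LWE.

{\footnotesize
\begin{thebibliography}{99}
\bibitem{akpw} J. Alwen, S. Krenn, K. Pietrzak, and D. Wichs. Learning with rounding, revisited. \emph{CRYPTO}, 2013.
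\bibitem{anderson} T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 1955.
\bibitem{acps} B. Applebaum, D. Cash, C. Peikert, and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. \emph{CRYPTO}, 2009.
\bibitem{babai} L. Babai. On Lov\'asz' lattice reduction and the nearest lattice point problem. \emph{Combinatorica} 6, 1986.
\bibitem{banaszczyk} W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. \emph{Math. Ann.} 296, 1993.
\bibitem{bennett} W. R. Bennett. Spectra of quantized signals. \emph{Bell Syst. Tech. J.} 27, 1948.
\bibitem{brst} J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. \emph{STOC}, 2021.
\bibitem{gkpv} S. Goldwasser, Y. Kalai, C. Peikert, and V. Vaikuntanathan. Robustness of the learning with errors assumption. \emph{Innovations in Computer Science}, 2010.
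\bibitem{dither} R. M. Gray and T. G. Stockham. Dithered quantizers. \emph{IEEE Trans. Inform. Theory} 39, 1993.
\bibitem{gmr} R. Gribonval, T. Mary, and E. Riccietti. Optimal quantization of rank-one matrices in floating-point arithmetic, with applications to butterfly factorizations. Preprint, 2023.
\bibitem{gvv} A. Gupte, N. Vafa, and V. Vaikuntanathan. Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. \emph{FOCS}, 2022.
\bibitem{gmd} Y. Jiang, W. W. Hager, and J. Li. The geometric mean decomposition. \emph{Linear Algebra Appl.} 396, 2005.
\bibitem{watersic} E. Lifar, S. Savkin, O. Ordentlich, and Y. Polyanskiy. WaterSIC: Information-theoretically (near) optimal linear layer quantization. arXiv:2603.04956, 2026.
\bibitem{spin} Z. Liu et al. SpinQuant: LLM quantization with learned rotations. \emph{ICLR}, 2025.
\bibitem{op1} O. Ordentlich and Y. Polyanskiy. Optimal quantization for matrix multiplication. \emph{IEEE Trans. Inform. Theory} 72, 2026.
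\bibitem{op2} O. Ordentlich and Y. Polyanskiy. High-rate quantized matrix multiplication II. arXiv:2605.13768, 2026.
\bibitem{prs} C. Peikert, O. Regev, and N. Stephens-Davidowitz. Pseudorandomness of Ring-LWE for any ring and modulus. \emph{STOC}, 2017.
\bibitem{regev} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM} 56, 2009.
\bibitem{rv} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{sst} A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.} 28, 2006.
\bibitem{floor} P. Sao, N. Miniskar, P. Valero-Lara, K. Teranishi, and S. Seal. A nuclear-norm lower bound for dithered scalar quantization of matrix products. arXiv:2609.05641, 2026.
\bibitem{rounding} P. Sao, N. Miniskar, P. Valero-Lara, K. Teranishi, and S. Seal. Product-aware deterministic rounding for quantized matrix multiplication. arXiv:2609.31641, 2026.
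\bibitem{vv} N. Vafa and V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. \emph{STOC}, 2025.
\bibitem{zador} P. L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. \emph{IEEE Trans. Inform. Theory} 28, 1982.
\end{thebibliography}
}

\end{document}
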